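# Linear-Size Formulations of the General Factor Relaxation for Bounded Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr and Parekh's 1/2-integral relaxation of the general factor problem with gaps of length 1 can have exponentially many inequalities per vertex. We ask how small an extended formulation of it can be. For bounded capacities we give one of size $O(|E|)$, whatever the inadmissible degrees are, and this order is optimal. Arbitrary finite capacities cost logarithmically many variables per edge and per inadmissible degree. We also show that the convex hull of the 0/1 vectors of length $d$ whose weight lies in a set with gaps of length at most $p\ge1$ has a formulation of size $O(d\log(p+1))$.

## 1 Introduction

In the *general factor problem* every vertex of a graph has a set of admissible degrees, and one looks for a subgraph that respects all of these sets. A *gap of length* $p$ in such a set is a maximal run of $p$ missing integers between two members. When all gaps have length 1, Cornuéjols [6] showed that feasibility can be decided in polynomial time, and Dudycz and Paluch [7] solved the weighted problem (see also [12]).

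For this case Carr and Parekh [5] gave a linear relaxation $\mathcal{GF}$ with 1/2-integral extreme points. At each vertex it takes the box given by the capacities and cuts off, to depth 1, every corner whose coordinate sum is inadmissible. For unit capacities they replaced these cuts by $O(d)$ variables and constraints per inadmissible value at a vertex of degree $d$. They expected a compact formulation to exist for all capacities.

We ask for the size of the smallest formulation. With unit capacities a vertex contributes the polytope
$$P_A:=\operatorname{conv}\{x\in\{0,1\}^d : \textstyle\sum_e x_e\in A\},$$
whose inequalities Grötschel [9] described for every $A$. Disjunctive programming [2] gives a formulation of size $O(d^2)$. When $A$ consists of the even numbers, Carr and Konjevod [4] obtained size $O(d)$ from a two-state automaton, but an irregular $A$ has no small automaton.

For arbitrary $A$ with gaps of length 1, the best earlier bound we know is $O(d\log d)$. It holds because $P_A$ is the projection of a face of the cardinality indicating polytope [13], which Kaibel and Pashkovich [11] formulated with sorting networks, following Goemans [8]. That polytope requires $\Omega(d\log d)$ inequalities [15], so this route cannot give more. A binary counting circuit has linear size, but convexifying its gates is only guaranteed to cut each corner to some positive depth; see Hrubeš [10]. We need depth exactly 1.

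Our main result, Theorem 6, is a formulation of $\mathcal{GF}$ that has $O(|E|)$ variables, constraints and nonzero coefficients when the capacities are bounded. If the capacities are at most $w$, it has $O(\log(w+1))$ of these per edge and $O(\log(w|E|+1))$ per inadmissible value. In Section 4 we allow longer gaps, with unit capacities. We formulate $P_A$ in size $O(d\log(p+1))$ when its gaps have length at most $p$. For every $A$ we get a relaxation of linear size that loses only a fixed small fraction of each long gap.

The construction adds the edge values in a binary tree. Neighbouring adders agree only on the distributions of short windows of binary digits. Such windows determine small distances exactly and large distances up to a small relative error, and we will see that errors in large distances do not affect the projection.

Several ingredients are standard. Dynamic programs are written as flows as in [4, 14], a list of values is excluded by prefixes as in [1], and Lemma 2 is a dyadic chaining argument. From Ben-Tal and Nemirovski's approximation of the Euclidean ball [3] we take the idea of raising the precision towards the root of a tree, and the vertex-counting method of our lower bound.

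### 1.1 Preliminaries

We use the setting of [5]. We are given a loopless multigraph $G=(V,E)$ and an unconstrained vertex $t$. Each edge has finite integer capacities $l_e<u_e$. Each $v\ne t$ has degree bounds $a_v,b_v$ and a set $B_v$ of inadmissible degrees containing no two consecutive integers. We write $\delta(v)$ for the edges at $v$ and assume $d_v:=|\delta(v)|\ge1$ for $v\neq t$. The polytope $\mathcal{GF}$ is defined by $l\le x\le u$ and, for each $v\ne t$, by $a_v\le x(\delta(v))\le b_v$ and
$$\sum_{e\in U}(u_e-x_e)+\sum_{e\in\delta(v)\setminus U}(x_e-l_e)\ge1\quad\text{for all } U\subseteq\delta(v)\text{ with } u(U)+l(\delta(v)\setminus U)\in B_v. \tag{1}$$

A *formulation* of a polytope is a linear system whose solution set projects onto it. Its *size* is its number of inequalities. Logarithms are binary, and $y_+:=\max\{y,0\}$. Digit $i$ of an integer is its binary digit of weight $2^i$.

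A *diagram* is a digraph whose nodes lie in layers $0,\dots,L$ and whose arcs go from one layer to the next. A *full path* runs from layer $0$ to layer $L$. A nonnegative unit flow from layer $0$ to layer $L$ is a convex combination of full paths. We therefore regard it as a random full path that uses each arc with probability equal to the flow on that arc.

## 2 Developing a formulation

We first isolate one vertex. Let $w_1,\dots,w_d$ be positive integers and let $B\subseteq\mathbb Z$. A *corner* is a vector $q$ with $q_e\in\{0,w_e\}$ for all $e$. It is *forbidden* if $\sum_e q_e\in B$. Let
$$P(w,B):=\{x : 0\le x\le w,\ \|x-q\|_1\ge1\text{ for all forbidden corners } q\}.$$
After subtracting $l$, the capacities on $\delta(v)$ and the inequalities (1) define such a polytope, with $w_e=u_e-l_e$ and $B=B_v-l(\delta(v))$.

Put $X_e:=\{0,1,w_e-1,w_e\}$. Let $X(w,B)$ be the set of points of $\prod_e X_e$ whose coordinate sum is not in $B$.

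**Lemma 1.** *If $B$ contains no two consecutive integers, then $P(w,B)=\operatorname{conv}X(w,B)$.*

*Proof.* A point of $X(w,B)$ is integral and is not a forbidden corner, so it lies in $P(w,B)$. It remains to show that every objective $\gamma$ attains its maximum over $P(w,B)$ in $X(w,B)$.

Let $q$ be a corner maximizing $\gamma$ over the box, so that $\gamma x=\gamma q-\sum_e|\gamma_e|\,|x_e-q_e|$ on the box. If $q$ is not forbidden we are done. Otherwise $\gamma x\le\gamma q-\min_e|\gamma_e|$ on $P(w,B)$. This value is attained by moving one unit from $q$ along a minimizing coordinate. The sum of the resulting point differs by 1 from an element of $B$, so the point is in $X(w,B)$. □

In particular $P(w,B)$ is the convex hull of at most $|B|+1$ slabs of the box, so [2] gives a formulation of size $O(d(|B|+1))$. Compactness is therefore easy for all capacities. The difficulty is to avoid the product $d|B|$, and for this we must add numbers without recording their full distributions.

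Let $M\ge2$ be a power of two. The *$M$-windows* of an integer $y\ge0$ are
$$\omega_i(y):=\lfloor y/2^i\rfloor \bmod 2M,\qquad i=0,1,\dots$$
Thus $\omega_i(y)$ consists of digits $i,\dots,i+\log M$ of $y$.

**Lemma 2.** *Let $k\ge0$ be an integer, and let $\rho:\mathbb Z\to\mathbb R$ be 1-Lipschitz with $\rho(0)=0$. There is a function $\Phi(y)=\sum_i\varphi_i(\omega_i(y))$, with finitely many nonzero terms for each integer $y\ge0$, such that*
$$|\Phi(y)-\rho(y-k)|\le\frac{4|y-k|}{M-1},$$
*and $\Phi(y)=\rho(y-k)$ whenever $|y-k|<M$.*

*Proof.* Let $\Delta:=y-k$ and $D_i:=\lfloor y/2^i\rfloor-\lfloor k/2^i\rfloor$, and let $\kappa_i$ be digit $i$ of $k$. Then $D_0=\Delta$, $D_{i+1}=\lfloor(D_i+\kappa_i)/2\rfloor$, and $D_i=0$ for large $i$. For an integer $r$ define
$$\tau_i(r):=\rho(2^ir)-\rho\big(2^{i+1}\lfloor(r+\kappa_i)/2\rfloor\big).$$
The two arguments differ by at most $2^i$, so $|\tau_i(r)|\le2^i$ for every $r$. Also $\tau_i(0)=0$. Telescoping gives $\rho(\Delta)=\sum_i\tau_i(D_i)$.

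Let $r_i$ be the integer in $[-M,M)$ congruent to $D_i$ modulo $2M$. Since $k$ is fixed, $r_i$ depends only on $\omega_i(y)$. Set $\Phi(y):=\sum_i\tau_i(r_i)$.

We have $|D_i|<|\Delta|/2^i+1$, so $r_i=D_i$ unless $2^i<|\Delta|/(M-1)$. If $|\Delta|<M$ there is no such index. In general each such index contributes an error of at most $2\cdot2^i$, and these errors sum to at most $4|\Delta|/(M-1)$. □

Next we choose functions that can absorb this error. Fix an integer $T\ge1$. A *$T$-gauge* is a function
$$N(\Delta)=\theta\,\Delta_++\theta'\,(-\Delta)_+\quad\text{with } \theta,\theta'\in[1/T,1].$$
It is subadditive, and linear on each side of $0$. For $y\ge0$ and $j\ge0$ put
$$\psi(y):=y-\frac{(y-T)_+}{T},\qquad \rho_j(\Delta):=N(\Delta)-\frac{j}{j+1}\cdot\frac{(N(\Delta)-T)_+}{T}.$$
The function $\psi$ is nondecreasing, equals $y$ for $y\le T$, and is at least $(1-1/T)y$. We have
$$N=\rho_0\ge\rho_1\ge\dots\ge\psi\circ N.$$
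Each $\rho_j$ is obtained from $N$ by applying a concave, nondecreasing, 1-Lipschitz function that vanishes at $0$. Hence $\rho_j$ is subadditive and 1-Lipschitz. Section 3 uses only the case $T=1$, where $N(\Delta)=|\Delta|$ and $\psi(y)=\min\{y,1\}$.

For $j\ge1$ let $M_j$ be the least power of two greater than $16T^2j(j+1)$. Two bounded nonnegative random integers are *$j$-linked* if, for each $i$ separately, their $i$-th $M_j$-windows have the same distribution.

**Lemma 3.** *If $Y$ and $Y'$ are $j$-linked, then for every $T$-gauge and every integer $k\ge0$,*
$$\mathbb E\,\rho_j(Y'-k)\le\mathbb E\,\rho_{j-1}(Y-k).$$

*Proof.* Apply Lemma 2 with $M=M_j$ and $\rho=(\rho_{j-1}+\rho_j)/2$. We claim that
$$\rho_j(y-k)\le\Phi(y)\le\rho_{j-1}(y-k)\quad\text{for all } y\ge0. \tag{2}$$
Let $\Delta=y-k$. If $|\Delta|<M_j$, then $\Phi(y)=\rho(\Delta)$ and (2) holds. Otherwise $N(\Delta)\ge|\Delta|/T\ge2T$, so $N(\Delta)-T\ge|\Delta|/(2T)$. Therefore
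$$\frac{\rho_{j-1}(\Delta)-\rho_j(\Delta)}2=\frac{N(\Delta)-T}{2Tj(j+1)}\ge\frac{|\Delta|}{4T^2j(j+1)}\ge\frac{4|\Delta|}{M_j-1},$$
and (2) holds again. Since $\Phi$ is a sum of functions of single windows, $\mathbb E\,\Phi(Y)=\mathbb E\,\Phi(Y')$. The lemma now follows from (2). □

Windows can be added by a small diagram. Given $L$ and $M$, associate with each pair of integers $y,y'\in[0,2^{L-1})$ the path through the nodes
$$\big(i,\ c_i,\ \lfloor y/2^i\rfloor\bmod M,\ \lfloor y'/2^i\rfloor\bmod M\big),\qquad i=0,\dots,L,$$
where $c_i\in\{0,1\}$ is the carry into position $i$ in the addition $y+y'$. The *$(L,M)$-adder* is the union of these paths. It has at most $8M^2L$ arcs.

Every full path of the adder belongs to some pair $y,y'$. Indeed, consecutive nodes agree on their common digits, so the path spells two numbers, and their digits from position $L-1$ on are zero. The carries are correct because $c_0=0$ and each node determines the next carry.

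The arc leaving layer $i$ determines $\omega_i(y)$ and $\omega_i(y')$. It also determines
$$\omega_i(y+y')=\big(\omega_i(y)+\omega_i(y')+c_i\big)\bmod 2M.$$
All three windows vanish for $i\ge L$. Thus a unit flow in the adder describes two random inputs and their sum, and their window distributions are linear in the flow. The same holds for the $M'$-windows with $M'\le M$.

We now assemble the *tree system*. Take a complete binary tree with $n=2^h$ leaves, with the leaves at level $0$ and the root at level $h$. Leaf $e$ carries a random integer $Y_e\in[0,2^\lambda)$, where $\lambda\ge1$. There is also an output $Z\in[0,2^{\lambda+h})$. These random integers are supplied by outside variables in which their window distributions are linear.

Each node at level $j\ge1$ carries a unit flow in a $(\lambda+j,M_{j+1})$-adder. The *value* of this node is the sum of the adder's inputs, and the value of leaf $e$ is $Y_e$. We impose the linear equations which say that:

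- the two inputs at a node of level $j$ are $j$-linked to the values of its two children, respectively;
- $Z$ is $(h+1)$-linked to the value of the root.

**Lemma 4.** *The tree system has $O(T^4n\lambda)$ variables and constraints, and each arc variable occurs in $O(1)$ constraints. Moreover:*

(a) *It is feasible if the $Y_e$ are constants and $Z$ is their sum.*

(b) *Whenever it is feasible, every $T$-gauge $N$ and all integers $k_e\ge0$ satisfy*
$$\mathbb E\,\psi\Big(N\big(Z-\textstyle\sum_e k_e\big)\Big)\le\displaystyle\sum_e\mathbb E\,N(Y_e-k_e).$$

*Proof.* Since $M_j=O(T^2j^2)$, the number of arcs and equations is
$$O\Big(\sum_{j=1}^{h+1}\frac n{2^j}\,(\lambda+j)\,T^4j^4\Big)=O(T^4n\lambda).$$
An arc variable occurs in at most two flow equations and three linking equations. For (a), send each flow along the path of the true partial sums.

For (b), let $S$ be the set of leaves below a node of level $j$, and let $Y$ be the value of that node. We show by induction on $j$ that
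$$\mathbb E\,\rho_j(Y-k(S))\le\sum_{e\in S}\mathbb E\,N(Y_e-k_e), \tag{3}$$
where $k(S):=\sum_{e\in S}k_e$. For a leaf this is an equality. For $j\ge1$, let $I_1,I_2$ be the inputs of the node and $S_1,S_2$ the leaf sets of its children. Subadditivity gives
$$\mathbb E\,\rho_j(Y-k(S))\le\mathbb E\,\rho_j(I_1-k(S_1))+\mathbb E\,\rho_j(I_2-k(S_2)).$$
By Lemma 3, each term on the right is at most the left side of (3) for the corresponding child. This proves (3). Finally apply Lemma 3 to the link between the root and $Z$, and use $\rho_{h+1}\ge\psi\circ N$. □

## 3 Linear size

It remains to keep the output away from $B$. This step needs no assumption on the gaps.

**Proposition 5.** *Let $W\ge\max_e w_e$ be an integer and $\lambda:=\lceil\log(W+1)\rceil$. For every $B$ there is a polytope $Q$ with $X(w,B)\subseteq Q\subseteq P(w,B)$ that has a formulation with*
$$O\big(d\lambda+\min\{dW,\ |B|(\lambda+\log d)\}\big)$$
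*variables, constraints and nonzero coefficients.*

*Proof.* Use the tree system with $T=1$ and $h=\lceil\log d\rceil$, where the surplus leaves are the constant $0$. For each coordinate $e$, introduce a probability vector on $X_e$ as the distribution of $Y_e$, and the equation $x_e=\mathbb E\,Y_e$. These are at most four variables, each occurring in $O(\lambda)$ equations.

Let $L:=\lambda+h$, $M:=M_{h+1}$ and $m:=\log M$. All coordinate sums lie in $[0,2^L)$, so we may assume $B\subseteq[0,2^L)$. For an integer $y\ge0$, let $\operatorname{tag}_r(y)$ be $y\bmod 2^r$ if some element of $B$ is congruent to $y$ modulo $2^r$, and the symbol $*$ otherwise. Then $\operatorname{tag}_{r+1}(y)$ is determined by $\operatorname{tag}_r(y)$ and digit $r$ of $y$.

With each integer $y\in[0,2^L)\setminus B$ associate the path through the nodes
$$\big(i,\ \lfloor y/2^i\rfloor\bmod M,\ \operatorname{tag}_{i+m}(y)\big),\qquad i=0,\dots,L,$$
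and take the union of these paths. All nodes with $i+m\ge L$ have the tag $*$. As in the adder, any full path spells a number in $[0,2^L)$ and carries that number's true tags. Its last tag is $*$, so the number is not in $B$. The arc leaving layer $i$ determines window $i$. Let $Z$ be given by a unit flow in this diagram.

Each layer has at most $M$ nodes with tag $*$. Any other node is determined by its layer and tag. Layer $i$ has at most $\min\{2^{i+m},|B|\}$ such nodes, and none if $i+m\ge L$. Out-degrees are at most 2, so the number of arcs is
$$O\big(ML+\min\{2^L,|B|L\}\big).$$
Each of these arcs occurs in $O(1)$ equations. Since $ML=O(d\lambda)$ and $2^L\le4dW$, Lemma 4 gives the stated count.

Let $Q$ be the projection of the system onto $x$. It lies in the box, and it contains $X(w,B)$ by Lemma 4(a). Let $x\in Q$ and let $q$ be a forbidden corner. The output $Z$ never equals $\sum_e q_e$, so Lemma 4(b) gives
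$$1=\mathbb E\min\Big\{\big|Z-\textstyle\sum_e q_e\big|,\,1\Big\}\le\displaystyle\sum_e\mathbb E\,|Y_e-q_e|=\|x-q\|_1.$$
The last equality holds because $q_e$ is an endpoint of $[0,w_e]$. Hence $x\in P(w,B)$. □

We can now prove the main result.

**Theorem 6.** *Consider an instance as in Section 1.1. Let $W:=\max_e(u_e-l_e)$ and $\lambda:=\lceil\log(W+1)\rceil$. Then $\mathcal{GF}$ has a formulation with*
$$O\Big(\lambda|E|+\sum_{v\ne t}\min\{Wd_v,\ |B_v|(\lambda+\log d_v)\}\Big)$$
*variables, constraints and nonzero coefficients. For bounded $W$ this is $O(|E|)$, with a constant independent of the sets $B_v$.*

*Proof.* No $B_v$ contains two consecutive integers, so by Lemma 1 the polytope $Q$ of Proposition 5 equals $P(w,B)$. For each $v\ne t$, impose its formulation on the restriction of $x-l$ to $\delta(v)$, with separate auxiliary variables. Add the capacities and the degree bounds, and use $\sum_v d_v\le2|E|$. □

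The order $|E|$ cannot be improved. Suppose $l=0$ and $u=1$, and every $v\ne t$ has $d_v\ge3$, $a_v=0$ and $b_v=d_v$. The vector with all entries $1/2$ then satisfies every inequality strictly. So $\mathcal{GF}$ has dimension $|E|$, and every formulation has more than $|E|$ inequalities.

Proposition 5 also applies to the distance matrices studied by Hrubeš [10]. His bound in terms of circuit size gives the next statement with a sufficiently small $\varepsilon>0$ subtracted in place of $1$.

**Corollary 7.** *Let $f$ be a symmetric Boolean function of $d$ variables. The matrix with entries $\|x-q\|_1-1$, for $x\in f^{-1}(1)$ and $q\in f^{-1}(0)$, has nonnegative rank $O(d)$.*

*Proof.* Apply Proposition 5 with all $w_e=1$ and with $B$ the set of weights on which $f$ vanishes. On the cube, $\|x-q\|_1-1$ is an affine function of $x$, and it is nonnegative on $Q$. By Farkas' lemma it is a nonnegative combination of the constant $1$ and the $O(d)$ slacks of the formulation. Evaluating these slacks at a lift of each $x\in f^{-1}(1)$ gives the factorization, as in [16]. □

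## 4 Longer gaps

From now on the capacities are $0$ and $1$, and $A\subseteq\{0,\dots,d\}$ is any nonempty set. Grötschel [9] proved that $P_A$ is defined by $0\le x\le1$, by $\min A\le\sum_e x_e\le\max A$, and by the inequalities
$$\frac{|F|-x(F)}{\alpha}+\frac{x(\overline F)}{\beta}\ge1. \tag{4}$$
There is one inequality (4) for each set $F$ of coordinates whose cardinality lies strictly between two consecutive members of $A$. These members are $|F|-\alpha$ and $|F|+\beta$, and $\overline F$ is the complement of $F$.

The *cardinality indicating polytope* $C_d$ is the convex hull of the pairs $(x,z)$ in which $x\in\{0,1\}^d$ and $z\in\mathbb R^{\{0,\dots,d\}}$ is the unit vector at $\sum_e x_e$. It has a formulation of size $O(d\log(d+1))$ [11]. We replace it by an approximation.

A polytope $R\supseteq C_d$ is a *$T$-counter* if, for every $(x,z)\in R$, we have $x\in[0,1]^d$, the vector $z$ is a probability vector, and
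$$\sum_{s=0}^d z_s\,\psi\big(N(s-|F|)\big)\le\sum_e N(x_e-\chi^F_e) \tag{5}$$
for all sets $F$ and all $T$-gauges $N$. Here $\chi^F$ is the incidence vector of $F$.

**Theorem 8.** *For every integer $T\ge2$ there is a $T$-counter with a formulation of size $O(d\log T)$. For $2\le T\le d$, every formulation of every $T$-counter has size $\Omega(d\log T)$.*

*Proof.* On $C_d$, inequality (5) holds even with $\psi$ omitted. Both sides are affine there, and at the vertices the inequality is the subadditivity of $N$. So if $d\le T^4$ we may take $R=C_d$.

Otherwise split the coordinates into $\lceil d/T^4\rceil$ blocks of size at most $T^4$. Give each block its own cardinality indicating polytope, at a total cost of $O(d\log T)$. Use the resulting distributions of the block counts as the leaves of a tree system, padded with zeros. Let the output have distribution $z$. Here $n=O(d/T^4)$ and $\lambda=O(\log T)$, so the tree also costs $O(d\log T)$.

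By Lemma 4(a), the projection onto $(x,z)$ contains $C_d$. To obtain (5), apply Lemma 4(b) with the reference value of each block equal to its number of elements in $F$. Then apply the observation of the first paragraph to each block.

For the lower bound, let $R$ be a $T$-counter with a formulation of size $r$. Let $S$ be the set of $x$ such that $(x,z)\in R$ for the uniform vector $z$. Then $S$ also has a formulation of size $r$, so it has at most $2^r$ vertices.

For an ordering $\pi$ of the coordinates, let $F_k$ consist of the first $k$ of them, and let $v^\pi$ be the average of $\chi^{F_0},\dots,\chi^{F_d}$. Then $v^\pi\in S$, and $(d+1)v^\pi$ is a permutation of $(1,\dots,d)$. Moreover $\|v^\pi-\chi^{F_k}\|_1=\sum_s z_s|s-k|\le d$. Taking $N=|\cdot|$ in (5) and using $\psi(y)\ge(1-1/T)y$, we get
$$\|x-\chi^{F_k}\|_1\ge\|v^\pi-\chi^{F_k}\|_1-d/T\quad\text{for all } x\in S.$$
Let $o$ be the centre of the cube. On the cube $\|x-\chi^F\|_1=d/2-2\langle\chi^F-o,\,x-o\rangle$, so
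$$\langle\chi^{F_k}-o,\ x-v^\pi\rangle\le d/(2T). \tag{6}$$

Given $x\in S$, let $\pi$ sort its coordinates in decreasing order. Both $x$ and $v^\pi$ are then convex combinations of the $\chi^{F_k}$. Adding the two corresponding combinations of (6) gives
$$\|x-o\|_2^2\le\|v^\pi-o\|_2^2+d/T,$$
and the right side does not depend on $\pi$.

For any ordering $\sigma$, since $v^\sigma\in S$, some vertex $x$ of $S$ has $\langle v^\sigma-o,\,x-o\rangle\ge\|v^\sigma-o\|_2^2$. This vertex satisfies $\|x-v^\sigma\|_2^2\le d/T$, and hence $\|x-v^\sigma\|_1\le d/\sqrt T$.

Fix a vertex $x$, and consider the orderings $\sigma$ that it serves in this way. The open unit cubes centred at the integer points $(d+1)v^\sigma$ are disjoint. They lie in an $\ell_1$-ball of radius $d(d+1)/\sqrt T+d/2\le3d^2/\sqrt T$. Comparing volumes, $x$ serves at most $(6d^2/\sqrt T)^d/d!$ orderings. Therefore
$$2^r\ge(d!)^2\Big(\frac{\sqrt T}{6d^2}\Big)^d\ge\Big(\frac{\sqrt T}{6e^2}\Big)^d,$$
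so $r\ge\frac d2\log T-6d$. We also have $r\ge d$ by dimension, and thus $r=\Omega(d\log T)$. □

Define $A_T\supseteq A$ as follows. Whenever $c$ and $c+g$ are consecutive members of $A$ with $g>T$, add the first $\lceil g/T\rceil$ and the last $\lceil g/T\rceil$ integers between them. Gaps of length less than $T$ are left unchanged.

**Theorem 9.** *For every nonempty $A\subseteq\{0,\dots,d\}$ and every integer $T\ge2$, some polytope $Q$ with $P_A\subseteq Q\subseteq P_{A_T}$ has a formulation of size $O(d\log T)$. In particular, if all gaps of $A$ have length at most $p$, where $p\ge1$, then $P_A$ has a formulation of size $O(d\log(p+1))$.*

*Proof.* Take the counter of Theorem 8. Set $z_s=0$ for $s\notin A$, add $\min A\le\sum_e x_e\le\max A$, and let $Q$ be the projection onto $x$. Clearly $P_A\subseteq Q$. We verify the inequalities (4) of $A_T$.

Let $|F|\notin A_T$ lie between the consecutive members $|F|-\alpha$ and $|F|+\beta$ of $A$, and put $g:=\alpha+\beta$. Then $\alpha,\beta\ge g/T$. This is immediate if $g\le T$, and otherwise it follows from $|F|\notin A_T$. Hence
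$$N(\Delta):=\frac{\alpha\Delta_++\beta(-\Delta)_+}{g}$$
is a $T$-gauge. Every $s\in A$ has $N(s-|F|)\ge\alpha\beta/g$. Dividing (5) by $\alpha\beta/g$, we obtain for $x\in Q$
$$\frac{|F|-x(F)}{\alpha}+\frac{x(\overline F)}{\beta}\ge\frac{\psi(\alpha\beta/g)}{\alpha\beta/g}.$$

If $g\le T$, then $\alpha\beta/g\le T$ and the right side is $1$, which is the required inequality. If $g>T$, the right side is at least $1-1/T$. In this case the inequality of $A_T$ has the denominators $\alpha-\lceil g/T\rceil\le(1-1/T)\alpha$ and $\beta-\lceil g/T\rceil\le(1-1/T)\beta$, so it holds as well.

For the last statement take $T=p+1$, so that $A_T=A$. □

## 5 Conclusion

For bounded capacities, the relaxation of Carr and Parekh has a formulation of the same order of size as the fractional matching polytope, however irregular the inadmissible degrees are. With unit capacities, the convex hull at a single vertex has a formulation of linear size for every fixed bound on the gap length. The hidden constants are large, and we make no claim that these formulations are practical.

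We have not determined whether $P_A$ has an exact formulation of size $O(d)$ for every $A$. The lower bound of Theorem 8 shows that counters alone cannot remove the logarithm from Theorem 9, but it is not a lower bound for $P_A$. The multiples of $\lfloor\sqrt d\rfloor$ are a natural test case. We also do not know whether the dependence on $\lambda$ in Theorem 6 can be removed.
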